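# The Exact PIP Loss and the Optimal Dimensionality of Word Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin and Shen (2018) explain the existence of an optimal embedding dimensionality through an upper bound on the Pairwise Inner Product (PIP) loss. Their bound comes from a first-order approximation and involves the gaps between singular values. In this paper, we determine the loss itself. For iid noise with a finite fourth moment, the ratio of the PIP loss to an explicit function of the signal spectrum tends to one as the vocabulary grows. This holds for every exponent $\alpha\in[0,1]$, uniformly over all symmetric signal matrices and all dimensionalities up to half the vocabulary size. No condition is placed on rank, gaps, condition number or signal strength. We also give a gap-free finite-sample bound that has the correct order for every spectrum. Finally, for $\alpha>0$, we give a selection rule that asymptotically matches the best dimensionality in hindsight for every signal.

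## 1 Introduction

Many word embeddings are obtained, explicitly or implicitly, by factorizing a matrix of co-occurrence statistics (Levy and Goldberg, 2014). That matrix is estimated from a finite corpus, so each added dimension brings in noise along with signal. Choosing a dimensionality means weighing one against the other.

Yin and Shen (2018) made this precise with the PIP loss. Their main theorem bounds its expectation by a bias term and two variance terms. An upper bound, however, does not locate the minimizer of the loss, and their experiments select dimensionalities by simulation instead. The bound can also be loose by an unbounded factor, and it can fail for weak signals (Section 2.2).

Our contributions are as follows.

1. We prove a bias-variance bound with no spectral gaps, valid for every perturbation. Under random noise its order is optimal for each individual spectrum.
2. We compute the PIP loss up to a factor $1+o(1)$, uniformly over all signal matrices. This is our main theorem.
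3. For signals of rank $o(n)$, we find the optimal singular value threshold for each $\alpha$.
4. For arbitrary signals and $\alpha>0$, we give an asymptotically optimal selection rule that uses only the observed eigenvalues and the noise level.

Throughout, $n$ is the vocabulary size, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ is the operator norm. Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the dimensionality $k$.

## 2 Preliminaries and Background Knowledge

### 2.1 Embeddings from a Noisy Signal Matrix

Let $M$ be a real symmetric $n\times n$ matrix of rank $d$, and let $\tilde M=M+Z$ with $Z$ symmetric. Except in Theorem 1, the entries of $Z$ on and above the diagonal are independent copies of $\sigma\zeta$. The law of $\zeta$ is fixed, with mean $0$, variance $1$ and $\kappa=\mathbb E\zeta^4<\infty$. The noise scale is $\tau=\sigma\sqrt n$, and $\|Z\|_2/\tau\to2$ in probability (Bai and Yin, 1988).

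Write $(a_j,u_j)$ and $(x_i,v_i)$ for the eigenpairs of $M$ and $\tilde M$, and $\lambda_i,\tilde\lambda_i$ for their singular values, all in decreasing order. Singular vectors are taken to be eigenvectors. Let $I_k$ index the $k$ largest $|x_i|$. Ties are broken arbitrarily, and equal eigenvalues are labelled so that $I_k$ is the union of an initial and a final segment of $\{1,\dots,n\}$.

In terms of the two SVDs, the oracle and trained embeddings are $E=U_{\cdot,1:d}D_{1:d,1:d}^\alpha$ and $\hat E=\tilde U_{\cdot,1:k}\tilde D_{1:k,1:k}^\alpha$. Put $p=2\alpha$. Let $f(a)=|a|^p$ for $a\ne0$ and $f(0)=0$. With the convention $|x|^0=1$, the PIP loss is
$$L_k=\|EE^T-\hat E\hat E^T\|=\Big\|f(M)-\sum_{i\in I_k}|x_i|^pv_iv_i^T\Big\|.$$
We allow $k>d$.

As in the proof of the Hoffman–Wielandt inequality, the overlaps $w_{ij}=\langle v_i,u_j\rangle^2$ form a doubly stochastic matrix. Since $(x_i-a_j)\langle v_i,u_j\rangle=v_i^TZu_j$,
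$$\sum_jw_{ij}(x_i-a_j)^2\le\|Z\|_2^2,\qquad \sum_iw_{ij}(x_i-a_j)^2\le\|Z\|_2^2.\tag{1}$$

### 2.2 The Bound of Yin and Shen

For $0<\alpha\le1$ and $k\le d$, Theorem 3 of Yin and Shen (2018) bounds $\mathbb EL_k$ by
$$\sqrt{\sum_{i=k+1}^d\lambda_i^{4\alpha}}+2\sqrt{2n}\,\alpha\sigma\sqrt{\sum_{i\le k}\lambda_i^{4\alpha-2}}+\sqrt2\,\sigma\sum_{i\le k}(\lambda_i^{2\alpha}-\lambda_{i+1}^{2\alpha})\sqrt{\sum_{r\le i<s}(\lambda_r-\lambda_s)^{-2}},$$
with a companion formula for $\alpha=0$. Two examples show its limits.

- Take $\alpha=1/2$, $k=d\le n/2$ and $\lambda_i=2^{d-i}\tau$. The third term is at least $d\tau/2$, whereas we show that the loss has order $\tau\sqrt d$.
- Take $\alpha=1$, $k=d=1$ and $\lambda_1\to0$. The bound tends to $0$, whereas $L_1\to\|Z\|_2^2$. So the higher-order terms dropped in its derivation matter for weak signals.

### 2.3 Related Results on Matrix Denoising

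Most related work concerns estimating $M$ itself, which is the analogue of $\alpha=1/2$. Gap-free bounds for the truncated SVD appear in Du et al. (2017) and Luo et al. (2021). Bounds under gap conditions appear in Mangoubi and Vishnoi (2025) and Tran et al. (2025). These do not identify the loss of a given signal.

Exact answers are known in two regimes. At fixed rank with fixed singular values, the formulas of Benaych-Georges and Nadakuditi (2011) and their rectangular versions give the limiting loss. They lead to the threshold $4/\sqrt3$ of Gavish and Donoho (2014) and to the oracle-optimal rule of Donoho et al. (2023), which also covers correlated noise. Huang (2018) treats outliers at rank $o(n)$.

At rank proportional to $n$, free probability gives averaged overlaps (Biane, 1998; Allez and Bouchaud, 2014), which Bun et al. (2016) use for denoising. Such limits describe squared losses up to $o(n)$ in noise units. This is a relative estimate only when the squared loss has order $n$. Finer results for outliers (Capitaine et al., 2011) and for bulk eigenvectors (Benigni, 2020) assume separation or regularity of the spectrum.

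The overlap kernel below is taken from these works. What we add is that, evaluated at the finite spectrum of $M$, it gives the PIP loss with vanishing relative error for every signal.

## 3 Free PIP Loss: a Deterministic Counterpart of the PIP Loss

Assume first that $\tau=1$. Let $\mu=\frac1n\sum_j\delta_{a_j}$, and let $\nu$ be its free convolution with the semicircle law of variance one. Write $G_\mu(z)=\int(z-a)^{-1}d\mu(a)$, $G=G_\nu$ and $\omega(z)=z-G(z)$. Define
$$\bar w_j(x)=\frac1{n|\omega(x)-a_j|^2},\qquad \xi_h(x)=\sum_j\bar w_j(x)h(a_j).$$
Let $\gamma$ be the nonincreasing quantile function on $(0,n)$, so that $n\nu([\gamma(s),\infty))=s$. Statements about $\gamma(s)$ are meant for almost every $s$. We use two published facts.

**(F1)** (Biane, 1997.) The function $G$ extends continuously to the closed upper half-plane, where $|G|\le1$ and $z=\omega(z)+G_\mu(\omega(z))$. The measure $\nu$ has density $\operatorname{Im}\omega(x)/\pi\le1/\pi$. Wherever this density is positive, $\sum_j\bar w_j(x)=1$.

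**(F2)** (Asymptotic freeness and subordination; Anderson et al., 2010, Section 5.4; Biane, 1998.) Let $\Gamma_m$ be an $m\times m$ GOE matrix with off-diagonal variance $1/m$. For fixed $M$ and continuous $\psi$, as $N\to\infty$,
$$\frac1N\operatorname{tr}\big[\psi(M\otimes \mathrm{Id}_N+\Gamma_{nN})(u_ju_j^T\otimes \mathrm{Id}_N)\big]\to\int_0^n\psi(\gamma)\,\bar w_j(\gamma)\,ds$$
in probability. The same holds if the diagonal variance is also $1/m$.

In particular $\int_0^n\bar w_j(\gamma)\,ds=1$. Since $|G|\le1$, we have $\bar w_j(x)(x-a_j)^2\le2/n+2\bar w_j(x)$. This gives the counterpart of (1):
$$\sum_j\bar w_j(\gamma)(\gamma-a_j)^2\le4,\qquad\int_0^n\bar w_j(\gamma)(\gamma-a_j)^2ds\le4.\tag{2}$$
Weyl's inequality passes to the limit in (F2). Hence moving each $a_j$ by at most $t$ moves $\gamma$ by at most $t$. Also, with $\Lambda$ the decreasing rearrangement of $|\gamma|$,
$$|\gamma(s)-a_{\lceil s\rceil}|\le2,\qquad|\Lambda(s)-\lambda_{\lceil s\rceil}|\le2.\tag{3}$$

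**Definition 1 (Free PIP loss).** Let $J_k\subset(0,n)$ be the set of length $k$ on which $|\gamma|$ is largest. Define $\mathcal L_k\ge0$ by
$$\mathcal L_k^2=\int_0^n\sum_j\bar w_j(\gamma)\big(|\gamma|^p\mathbf 1_{J_k}-f(a_j)\big)^2ds.$$
For general $\tau$, compute this for $M/\tau$ and multiply $\mathcal L_k$ by $\tau^p$.

Expanding the square gives
$$\mathcal L_k^2=\sum_jf(a_j)^2+\int_{J_k}\Delta(\gamma)\,ds,\qquad\Delta(x)=|x|^{2p}-2|x|^p\xi_f(x).\tag{4}$$
Thus $\Delta(x)$ is the marginal cost of keeping a direction observed at eigenvalue $x$. The formula needs no simulation. Given $u=\operatorname{Re}\omega$, the equation $\sum_j\bar w_j=1$ determines $\operatorname{Im}\omega$, and then $x=\omega+G_\mu(\omega)$.

## 4 How Large Is the PIP Loss?

We first find the order of the loss and then its exact value. The relevant quantities are
$$B_k^2=\sum_{i=k+1}^d\lambda_i^{4\alpha},\qquad V_k^2=\tau^2\sum_{i=1}^k(\lambda_i+\tau)^{4\alpha-2},\qquad R_k^2=B_k^2+V_k^2.$$

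### 4.1 The Trade-off for an Arbitrary Perturbation

**Theorem 1.** Let $M,Z$ be symmetric, and let $\epsilon>0$ satisfy $\|Z\|_2\le\epsilon$. For all $\alpha\in[0,1]$ and $1\le k\le n$,
$$L_k\le B_k+13\,\epsilon\sqrt{\sum_{i\le k}(\lambda_i+\epsilon)^{4\alpha-2}}.$$

*Proof.* In this proof only, order both eigenbases by singular value. Put $f_i=f(\lambda_i)$ and $V^2=\epsilon^2\sum_{i\le k}(\lambda_i+\epsilon)^{2p-2}$. We use $1-t^p\le2(1-t)$ for $0\le t\le1$. Together with Weyl's inequality, it gives
$$|\tilde\lambda_i^p-f_i|\le(\lambda_i+\epsilon)^p\min(1,2\epsilon/\lambda_i)\le3\epsilon(\lambda_i+\epsilon)^{p-1}.$$
Hence $L_k\le L'+3V$, where $L'=\|f(M)-\sum_{i\le k}f_iv_iv_i^T\|$.

Let $\Theta_i=\max(f_i,f_k)^2$. Since $w$ is doubly stochastic,
$$L'^2-B_k^2=\sum_{i,j}w_{ij}\big[2f_i(f_i-f_j)\mathbf 1_{i\le k}-\Theta_i+\Theta_j\big].$$
The bracket equals $(f_i-f_j)^2$ if $i,j\le k$, and vanishes if $i,j>k$. Otherwise it is at most $2(f_i-f_j)^2+2f_{\max(i,j)}|f_i-f_j|$. Put $S^2=\sum_{\min(i,j)\le k}w_{ij}(f_i-f_j)^2$. By Cauchy–Schwarz,
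$$L'^2\le B_k^2+2S^2+2\sqrt2B_kS=(B_k+\sqrt2S)^2.$$

By (1) and Weyl's inequality, every row and column sum of $w_{ij}(\lambda_i-\lambda_j)^2$ is at most $4\epsilon^2$. For $j\ge i$ and $\lambda_i>0$, we have $f_i-f_j\le f_i\min(1,2(\lambda_i-\lambda_j)/\lambda_i)$. Therefore
$$S^2\le2\sum_{i\le k}f_i^2\min(1,4\epsilon/\lambda_i)^2\le50V^2,$$
and $L_k\le B_k+10V+3V$. ∎

### 4.2 The Trade-off for Random Noise

**Theorem 2.** There are absolute constants $c,C$ such that, for all $M$, $\sigma$ and $\alpha\in[0,1]$,
$$\mathbb EL_k\le B_k+C\sqrt\kappa\,V_k\quad(k\le n),\qquad\qquad\mathcal L_k\ge cR_k\quad(k\le n/2).$$

*Proof.* Take $\tau=1$ and $r=\max(1,\|Z\|_2)$. We claim that
$$L_k\le B_k+13r^2V_k,\qquad\mathbb Er^4\le C\kappa.\tag{5}$$
The first inequality follows from Theorem 1. For the second, let $Y$ be an $n\times n$ matrix of independent copies of $\zeta$, with rows $Y_i$. Seginer (2000, Theorem 1.1) gives $\mathbb E\|Y\|_2^4\le C\,\mathbb E\max_i\|Y_i\|^4$. Moreover $\max_i\|Y_i\|^4\le2n^2+2\sum_i(\|Y_i\|^2-n)^2$, which has mean at most $4\kappa n^2$. Each triangular part of $Z/\sigma$ is distributed as a conditional expectation of $Y$. Jensen's inequality now proves (5), and hence the upper bound.

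For the lower bound, the numbers $\int_{J_k^c}\bar w_j(\gamma)\,ds$ lie in $[0,1]$ and sum to $n-k$. Integrating over $J_k^c$ alone therefore gives $\mathcal L_k^2\ge B_k^2$.

The density bound in (F1) gives $\Lambda(s)\ge\pi/4$ for $s\le n/2$. By (3), $\Lambda(s)$ is then comparable to $1+\lambda_{\lceil s\rceil}$. On $J_k$, each of the $n-k$ smallest $|a_j|$ thus has weight $\bar w_j(\gamma)\ge c/(n\gamma^2)$. Using $(x-y)^2\ge x^2/2-y^2$, we get
$$\mathcal L_k^2\ge c\int_0^k\Lambda^{-2}\Big(\frac{\Lambda^{2p}}4-\frac{B_k^2}n\Big)ds\ge cV_k^2-CB_k^2.$$
Combining the two lower bounds completes the proof. ∎

Suppose $\alpha>0$, and either $\lambda_k\ge\tau$ or $\alpha\le1/2$. Then $V_k$ is at most an $\alpha$-dependent multiple of the second term in Section 2.2. In these cases the entire third term can be deleted at the cost of a constant.

### 4.3 The Free PIP Loss Captures the Trade-off Exactly

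**Theorem 3 (Main theorem).** Fix $\alpha\in[0,1]$ and the law of $\zeta$. There is a sequence $\varepsilon_n\to0$ such that, for every symmetric $n\times n$ matrix $M$ and every $\sigma>0$,
$$\mathbb E\max_{1\le k\le n/2}\left|\frac{L_k}{\mathcal L_k}-1\right|\le\varepsilon_n.$$

With Theorem 2, this shows that $\mathbb EL_k$ has order exactly $B_k+V_k$ for every spectrum, once $n$ is large.

Finite variance alone would not suffice. If $\mathbb P(|\zeta|>t)$ has order $t^{-3}$, then $\max|Z_{ij}|/\tau\to\infty$ in probability. For $M=0$ and $\alpha>0$, this forces $L_1/\mathcal L_1\to\infty$.

*Proof.* Take $\tau=1$. It suffices to show that every sequence of matrices $M$ with $n\to\infty$ has a subsequence along which the expectation tends to zero. We may therefore assume that $\mu\to\mu_\infty$ weakly on the compact space $\mathbb R\cup\{\infty\}$, and that $1-d/n\to\theta$. We call such a sequence *convergent*.

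By (5) and Theorem 2, $\max_kL_k/\mathcal L_k$ is bounded in $L^2$. So it is enough to prove
$$L_k^2=\mathcal L_k^2+o_P(R_k^2).\tag{6}$$
Here and below, error terms are uniform in $1\le k\le n/2$, and we work on the event $\|Z\|_2\le3$. The definition of $R_k$ gives
$$R_*^2:=\sum_{\lambda_i\ge1}\lambda_i^{2p-2}\le4R_k^2,\qquad\sum_{i\le k}(1+\lambda_i)^{-2}\le R_k^2.\tag{7}$$
In particular, only $O(R_k^2)$ of the retained $x_i$ lie in any fixed bounded interval. The same bound holds for the length of the part of $J_k$ on which $\gamma$ lies in that interval.

Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For fixed $K\ge10$, put $g(x)=|x|^p(1-\chi(x/K))$. Constants in $O(\cdot)$ in the rest of this proof do not depend on $K$. Write $\tilde\xi_h(i)=v_i^Th(M)v_i$. We need two lemmas, one for strong directions and one for directions at the noise scale. Both are proved in the appendix.

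**Lemma 1.** For $b=1$ or $b=\mathbf 1_{\{0\}}$,
$$\|(g(\tilde M)-g(M))b(M)\|^2=\int_0^n\sum_j\bar w_j(\gamma)b(a_j)(g(\gamma)-g(a_j))^2ds+O(R_k^2/K)+o_P(R_k^2).$$

**Lemma 2.** Let $\phi$ be even, continuous and compactly supported. Let $h$ be another such function, or the constant $1$, or $\mathbf 1_{\{0\}}$ in the case $p=0$. Along a convergent sequence,
$$\sum_{i\in I_k}\phi(x_i)\tilde\xi_h(i)=\int_{J_k}\phi(\gamma)\xi_h(\gamma)\,ds+o_P(R_k^2).$$

We now decompose $L_k^2$. The estimates use only double stochasticity, (1) and Weyl's inequality. By (2) and (3), they apply equally to $\mathcal L_k^2$. One replaces $x_i$, $w_{ij}$, $I_k$ and sums over $i$ by $\gamma$, $\bar w_j(\gamma)$, $J_k$ and integrals.

*Case $p>0$.* Put $f_0=f-g$. Expanding squares gives
$$L_k^2=\|g(\tilde M)-g(M)\|^2+\sum_j(f^2-g^2)(a_j)+\sum_{i\in I_k}T_i+\sum_{i\notin I_k}U_i,$$
where
$$T_i=(f^2-g^2)(x_i)-2f_0(x_i)\tilde\xi_f(i)-2g(x_i)\tilde\xi_{f_0}(i),\qquad U_i=2g(x_i)\tilde\xi_g(i)-g(x_i)^2.$$
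Lemma 1 handles the first term. The second term is the same for both losses.

The term $U_i$ vanishes unless $|x_i|\ge K$. For $|x|\ge K$,
$$|g(a)-g(x)|\le C\big(|x|^{p-1}|a-x|+|x|^{p-2}|a-x|^2\big),$$
as one sees by separating the cases $|a-x|\le|x|/2$ and $|a-x|>|x|/2$. By (1), $U_i=g(x_i)^2+O(|x_i|^{2p-1})$. Weyl's inequality then gives
$$\sum_{i\notin I_k}U_i=\sum_{m>k}g(\lambda_m)^2+O(B_k^2/K).$$
The leading term is again the same for both losses.

In $T_i$, replace $\tilde\xi_f$ by $\tilde\xi_{f\chi(\cdot/K^2)}$, and replace the factor $g(x_i)$ in the last term by $g(x_i)\chi(x_i/K^2)$. This affects only pairs for which one of $|x_i|,|a_j|$ is at most $2K$ and the other is at least $K^2$. Apply (1) along the row or column of the larger one. The total change is at most
$$CK^p\sum_{\lambda_m\ge K^2/2}\lambda_m^{p-2}\le CK^{-p}R_*^2.$$
Lemma 2 applies to the three resulting terms. Altogether,
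$$|L_k^2-\mathcal L_k^2|\le C(K^{-1}+K^{-p})R_k^2+o_P(R_k^2).$$
Letting $n\to\infty$ and then $K\to\infty$ proves (6).

*Case $p=0$.* With $b=\mathbf 1_{\{0\}}$, we have $L_k^2=d-k+2\sum_{i\in I_k}\tilde\xi_b(i)$, and
$$\sum_{i\in I_k}\tilde\xi_b(i)=\|(g(\tilde M)-g(M))b(M)\|^2+\sum_{i\in I_k}(1-g^2)(x_i)\tilde\xi_b(i)-\sum_{i\notin I_k}g(x_i)^2\tilde\xi_b(i).$$
Lemmas 1 and 2 handle the first two terms. The last sum has at most $B_k^2$ nonzero terms, each at most $9/K^2$ by (1). Again (6) follows. ∎

## 5 Two Selection Rules

We assume that $\sigma$ is known. Call a data-dependent $\hat k$ *asymptotically optimal* if
$$\frac{L_{\hat k}}{\min_{1\le k\le n/2}L_k}\to1\quad\text{in probability}.$$
The denominator is the loss of an oracle that sees both $M$ and the realized noise. The proofs for this section are in the appendix.

### 5.1 At Low Rank, the Optimal Threshold Increases with $\alpha$

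Let $y_\alpha\in(0,1)$ be the unique root of $(1+y)^{2\alpha}=2(1-y)$, and put $t_\alpha=y_\alpha^{1/2}+y_\alpha^{-1/2}$.

**Theorem 4.** Let $\alpha\in[0,1]$ and $d=o(n)$. The number of singular values of $\tilde M$ above $t_\alpha\sigma\sqrt n$, clipped to $\{1,\dots,\lfloor n/2\rfloor\}$, is asymptotically optimal.

| $\alpha$ | $0$ | $1/2$ | $1$ |
|---|---|---|---|
| $t_\alpha$ | $3/\sqrt2\approx2.121$ | $4/\sqrt3\approx2.309$ | $\sqrt{2+2\sqrt5}\approx2.544$ |

The middle value is the constant of Gavish and Donoho (2014). Here the rank may grow, and the singular values may coincide, diverge, vanish or approach the detection threshold.

### 5.2 Optimal Dimensionality Selection for an Arbitrary Signal

For general $M$ we fit a spectrum by matching quantiles, an idea used for covariance matrices by Ledoit and Wolf (2015).

1. Divide $\tilde M$ by $\tau$.
2. Choose $\hat a\in\mathbb R^n$ whose quantile function $\hat\gamma$, defined as in Section 3, minimizes $\|\hat\gamma-x_{\lceil\cdot\rceil}\|_\infty$ to within $1/n$.
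3. Let $\hat k$ minimize the free PIP loss $\hat{\mathcal L}_k$ of $\hat a$ over $1\le k\le n/2$.

**Theorem 5.** For $\alpha\in(0,1]$, this $\hat k$ is asymptotically optimal along every sequence of symmetric matrices $M$ and noise levels $\sigma$.

We exclude $\alpha=0$ because the oracle embedding then gives full weight to arbitrarily small eigenvalues. The theorem is a statistical guarantee, and we do not analyze the cost of step 2.

## 6 Conclusion

In the noise model of Yin and Shen, with a finite fourth moment, the PIP loss is asymptotically equal to an explicit function of the spectrum, uniformly over all signals. Its order is $B_k+V_k$, which contains no spectral gaps. The formula yields asymptotically optimal rules for selecting the dimensionality. We have not given a rate for $\varepsilon_n$. The dependent and heteroscedastic noise of real co-occurrence counts also remains outside the model.

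## 7 Appendix

Throughout, $\tau=1$. We write $\psi^{[m]}$ for the $m$-th divided difference of $\psi$.

### 7.1 Proof of Lemma 1

Let $g'_M[Z]$ be the derivative of the matrix function $g$ at $M$ in direction $Z$. In the eigenbasis of $M$, its entries are $g^{[1]}(a_l,a_j)\,u_l^TZu_j$.

*Linearization.* Write $g=\sum_Sg_S$ over $S=K,2K,4K,\dots$, where $g_S(x)=S^pg_1(x/S)$ and $g_1(x)=|x|^p(\chi(x/2)-\chi(x))$. The function $g_1$ is smooth and supported on $1\le|x|\le4$.

By Duhamel's formula, the remainder after linearizing $e^{it(M+Z)}$ in $Z$ has operator norm at most $t^2\|Z\|_2^2/2$. Fourier inversion gives
$$\|g_S(\tilde M)-g_S(M)-(g_S)'_M[Z]\|_2\le CS^{p-2}.$$
This matrix has rank at most $4n_S$, where $n_S=\#\{i:S/2\le\lambda_i\le5S\}$. Indeed, each of the first two terms has rank at most $n_S$, and the third is supported on $n_S$ rows and $n_S$ columns. Its Frobenius norm is therefore at most $CS^{p-2}\sqrt{n_S}\le CR_*/S$. Summing over $S$,
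$$\|g(\tilde M)-g(M)-g'_M[Z]\|\le CR_*/K.$$

*The linear term.* Put $r_j=|a_j|^{2p-2}$ if $|a_j|\ge1$, and $r_j=0$ otherwise. Then $g^{[1]}(a_l,a_j)^2\le C(r_l+r_j)$. To see this, use the mean value theorem when $|a_l-a_j|\le\frac12\max(|a_l|,|a_j|)$, and the size of $g$ otherwise. Also
$$n\,\mathbb E(u_l^TZu_j)^2=1+\delta_{lj}-\sum_mu_l(m)^2u_j(m)^2,$$
and the last sum defines a doubly stochastic matrix. Hence $Q=\|g'_M[Z]b(M)\|^2$ satisfies
$$\mathbb EQ=Q_0+O(R_*^2/n),\qquad Q_0=\frac1n\sum_{l,j}b(a_j)g^{[1]}(a_l,a_j)^2\le CR_*^2.$$
The variable $Q$ is a quadratic form in the independent standardized entries of $Z$. Its matrix $A$ is positive semidefinite, with $\operatorname{tr}A=\mathbb EQ$ and $\|A\|_2\le CR_*^2/n$. So $\operatorname{Var}Q\le(\kappa+2)\|A\|^2\le CR_*^4/n$. We conclude that
$$\|(g(\tilde M)-g(M))b(M)\|^2=Q_0+O(R_*^2/K)+o_P(R_*^2).$$

*The free side.* Apply this estimate to $M\otimes \mathrm{Id}_N$ with Gaussian noise. Both $Q_0$ and $R_*^2$ are multiplied by $N$. Divide by $N$ and let $N\to\infty$. By (F2), the integral in the lemma equals $Q_0+O(R_*^2/K)$. Now use (7). ∎

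### 7.2 Eigenvalue Locations

The next lemma is an auxiliary tool, and we claim no novelty for it. We prove it because we need uniformity in $M$. The Gaussian interpolation is modelled on Collins et al. (2022) and Bandeira et al. (2023). The entrywise comparison is modelled on Knowles and Yin (2017).

**Lemma 3.** $\|x_{\lceil\cdot\rceil}-\gamma\|_\infty\to0$ in probability, uniformly in $M$.

*Proof.* Put $\beta=n^{1/20}$ and $\eta=\beta^{-1/2}$. Let $\psi(y)=(1+e^{-\beta y})^{-1}$, $D=\psi'$ and $\mathcal N_x(Y)=\operatorname{tr}\psi(Y-x)$. For $m\le2$ we have $|D^{(m)}|\le C\beta^mD$, and hence
$$|D^{[m]}(y_0,\dots,y_m)|\le C\beta^m\sum_rD(y_r).\tag{8}$$
For (8), use the mean value theorem when the points lie within $1/\beta$ of each other. Otherwise use the recursion for divided differences.

Let $Y$ have eigenpairs $(y_r,e_r)$, and write a symmetric matrix $X$ in this basis. The $m$-th derivative of $\mathcal N_x$ in direction $X$ is
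$$(m-1)!\sum_{r_1,\dots,r_m}D^{[m-1]}(y_{r_1}-x,\dots,y_{r_m}-x)X_{r_1r_2}\cdots X_{r_mr_1}.\tag{9}$$

We also use the following observation. Suppose that $\Psi(t,x)$ is decreasing in $x$ and $|\partial_t\Psi|\le-\eta\,\partial_x\Psi$. Differentiating along the lines $x\pm\eta t$ gives
$$\Psi(1,x+\eta)\le\Psi(0,x)\le\Psi(1,x-\eta).\tag{10}$$

Let $m_i$ be the mean of the $i$-th eigenvalue of $M+\Gamma_n$. By Gaussian concentration, all eigenvalues are within $\eta/2$ of their means, outside an event of probability $e^{-n^c}$ for large $n$. Let $Z'$ be the noise matrix with Gaussian $\zeta$. It differs from $\Gamma_n$ by a diagonal matrix with $N(0,1/n)$ entries. So the eigenvalues of $M+Z'$ are within $\eta$ of the $m_i$, with a probability bound of the same form.

*Step 1: $m_i$ is close to $\gamma$.* Let $Y=M+\sqrt t\,\Gamma_n$. With an independent $\Gamma_{nN}$, set
$$F(B)=\frac1N\mathbb E\,\mathcal N_x(B+\sqrt{1-t}\,\Gamma_{nN}),\qquad\Psi(t,x)=\mathbb EF(Y\otimes \mathrm{Id}_N).$$
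Write $F''[X]$ for the second derivative at $Y\otimes \mathrm{Id}_N$ in direction $X$. Gaussian integration by parts gives
$$\partial_t\Psi=\tfrac12\mathbb E\big(F''[\Gamma_n'\otimes \mathrm{Id}_N]-F''[\Gamma'_{nN}]\big),$$
where the primed matrices are independent copies.

By orthogonal invariance, we may take $Y$ diagonal. Its entries $y_r$ are almost surely distinct for $t>0$. Invariance of $F$ forces its gradient at $Y\otimes \mathrm{Id}_N$ to have the form $\operatorname{diag}(q_r)\otimes \mathrm{Id}_N$. Differentiating $\nabla F(OBO^T)=O\nabla F(B)O^T$ in $O$ shows that
$$F''[X]=F''[X_{\rm d}]+\sum_{r\ne r'}\frac{q_r-q_{r'}}{y_r-y_{r'}}\|X_{rr'}\|^2.$$
Here $X_{rr'}$ are the $N\times N$ blocks of $X$, and $X_{\rm d}$ is its block-diagonal part.

For both choices of $X$ we have $\mathbb E\|X_{rr'}\|^2=N/n$, so the two sums cancel. For both choices we also have $\mathbb E\|X_{\rm d}\|_2^2\le C\log n/n$. By (8) and (9), $|F''[X_{\rm d}]|\le-C\beta\|X_{\rm d}\|_2^2\,\partial_xF$. Thus (10) applies for large $n$. Letting $N\to\infty$,
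$$\mathbb E\mathcal N_{x+\eta}(M+\Gamma_n)\le\int_0^n\psi(\gamma-x)\,ds\le\mathbb E\mathcal N_{x-\eta}(M+\Gamma_n).$$
At $x=m_i+3\eta$ the right side is at most $i-1+o(1)$. At $x=m_i-3\eta$ the left side is at least $i-o(1)$. Since $\gamma$ is monotone, $|\gamma-m_i|\le4\eta$ on $[i-\frac34,i-\frac14]$, for all $M$ and all large $n$.

Apply this conclusion to $M\otimes \mathrm{Id}_{2^l}$, whose quantile function is $\gamma(\cdot/2^l)$. It shows that $\gamma$ oscillates by at most $8\eta2^{-l/40}$ on $[i-\frac342^{-l},i-\frac142^{-l}]$. Consecutive intervals overlap, and together they cover $[i-\frac34,i)$. Summing over $l$, and arguing likewise near $i-1$, gives $|\gamma-m_i|\le C\eta$ on $(i-1,i)$.

*Step 2: bounded noise.* Suppose the entries of $Z$ are independent and centered, with variance $1/n$. Suppose also that $|Z_{jl}|\le3\beta^{-2}$ and $\mathbb E|Z_{jl}|^3\le Cn^{-3/2}$. Fix $i$, and define functions of $Y$ by
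$$H_x=\psi(\mathcal N_x-i+\tfrac12),\qquad q_{jl}=D(Y-x)_{jj}+D(Y-x)_{ll},\qquad U_{jl}=D(\mathcal N_x-i+\tfrac12)\,q_{jl}.$$

Let $\partial$ denote differentiation in the symmetric entry $(j,l)$. Its direction satisfies $|X_{rr'}|\le c_rc_{r'}$, where $c_r^2=e_r(j)^2+e_r(l)^2$ and $\sum_rc_r^2=2$. So (8) and (9) give $|\partial^m\mathcal N_x|\le C\beta^{m-1}q_{jl}$ for $1\le m\le3$. Similarly $|\partial q_{jl}|\le C\beta q_{jl}$. Since $q_{jl}\le\beta$, the chain rule yields
$$|\partial^3H_x|\le C\beta^4U_{jl},\qquad|\partial U_{jl}|\le C\beta^2U_{jl},\qquad\sum_{j\le l}U_{jl}=-(n+1)\partial_xH_x.$$

Take each noise entry from $Z'$ with probability $t$, and from $Z$ otherwise, independently. Let $\Psi(t,x)$ be the resulting mean of $H_x$. Then $\partial_t\Psi$ is the sum over entries of the expected effect of exchanging the two laws at that entry.

Expand each effect around the value $0$ of that noise entry. The terms of order at most two cancel. Moving the entry by $w$ changes $U_{jl}$ by a factor between $e^{-C\beta^2|w|}$ and $e^{C\beta^2|w|}$. Under both laws, $\mathbb E|w|^3e^{C\beta^2|w|}\le Cn^{-3/2}$ and $\mathbb Ee^{-C\beta^2|w|}\ge c$. Therefore
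$$|\partial_t\Psi|\le Cn^{-3/2}\beta^4\sum_{j\le l}\mathbb EU_{jl}\le-Cn^{-3/10}\partial_x\Psi,$$
and (10) applies.

For large $n$, $H_x\ge1-e^{-\beta/4}$ when the $i$-th eigenvalue is at least $x+\eta$. Likewise $H_x\le e^{-\beta/4}$ when it is at most $x-\eta$. Taking $x=m_i\pm3\eta$ gives $\mathbb P(|x_i-m_i|>4\eta)\le e^{-n^c}$. A union bound and Step 1 prove the lemma for such noise.

*Step 3: truncation.* For general $\zeta$, an entry exceeds $\beta^{-2}=n^{-1/10}$ in absolute value with probability at most $\kappa n^{-8/5}$. With probability $1-O(n^{-1/5})$, no row has two such entries. The matrix of these entries then has operator norm at most $\max|Z_{jl}|$. This is $o_P(1)$ because $\kappa<\infty$.

After these entries are deleted, the mean matrix has norm at most $\kappa n^{-7/10}$, and the entry variance is $(1+o(1))/n$. Centering and rescaling produce a matrix covered by Step 2, at operator distance $o_P(1)$ from $Z$. Weyl's inequality finishes the proof. ∎

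### 7.3 Stability of the Free Overlaps

We first recall a uniform regularity estimate (see Biane, 1997):
$$|G(z)-G(z')|\le C|z-z'|^{1/3}.\tag{11}$$
To verify it, put $\eta=\operatorname{Im}z$, $v=\operatorname{Im}\omega(z)$ and $P=\int|\omega-a|^{-2}d\mu=1-\eta/v$. By (F1),
$$\operatorname{Re}\frac1{\omega'(z)}=1-P+2v^2\int|\omega-a|^{-4}d\mu\ge\frac\eta v+2v^2P^2\ge c\min(1,\eta^{2/3}).$$
Thus $|G'|\le C(1+\eta^{-2/3})$. Integrating and using $|G|\le1$ gives (11).

The next lemma says that the free overlaps are the velocities of the quantiles.

**Lemma 4.** Let $h$ be bounded and Lipschitz, or let $h=\mathbf 1_{\{0\}}$ with $1-d/n\ge\theta_0>0$. Let $\gamma_t$ be the quantile function associated with $M+th(M)$. For $|t|\le1$,
$$|\gamma_t-\gamma-t\,\xi_h(\gamma)|\le C|t|^{8/7},$$
where $C$ depends only on $h$ and $\theta_0$.

*Proof.* Use a subscript $t$ for objects associated with $M+th(M)$. We know that $|\gamma_t-\gamma_{t'}|\le C|t-t'|$. Hence $|G_t(z)-G_{t'}(z)|\le C|t-t'|/(\operatorname{Im}z)^2$. Combining this with (11) at height $|t-t'|^{3/7}$ gives $|G_t-G_{t'}|\le C|t-t'|^{1/7}$ on $\mathbb R$.

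Put $\rho_j(t,x)=|\omega_t(x)-a_j-th(a_j)|$. This function is jointly continuous, and it is at least $n^{-1/2}$ because $P\le1$. For smooth compactly supported $\psi$, differentiate $\frac1N\mathbb E\operatorname{tr}\psi((M+th(M))\otimes \mathrm{Id}_N+\Gamma_{nN})$ in $t$. Integrate back and apply (F2). The result is
$$n\int\psi\,d(\nu_t-\nu)=\int_0^t\!\!\int\psi'(x)\sum_j\frac{h(a_j)}{\rho_j(t',x)^2}\,d\nu_{t'}(x)\,dt'.$$
So $\nu_t([x,\infty))$ is $C^1$ in $(t,x)$. Its $t$-derivative is the density of $\nu_t$ times $\frac1n\sum_jh(a_j)\rho_j^{-2}$. By the implicit function theorem, for almost every $(t,s)$,
$$\partial_t\gamma_t(s)=\frac1n\sum_jh(a_j)r_j(t)^{-2},\qquad r_j(t)=\rho_j(t,\gamma_t(s)).$$

We have $\frac1n\sum_jr_j(t)^{-2}=1$ and $|r_j(t)-r_j(0)|\le C|t|^{1/7}$. There is also a number $h_0$ with $|h(a_j)-h_0|\le Cr_j(0)$ for all $j$. In the Lipschitz case take $h_0=h(\operatorname{Re}\omega(\gamma(s)))$. In the other case take $h_0=0$, since $r_j(0)\ge\sqrt{\theta_0}$ when $a_j=0$.

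Subtracting $h_0$ and using Cauchy–Schwarz, we get
$$|\partial_t\gamma_t-\xi_h(\gamma)|\le\frac{C|t|^{1/7}}n\sum_j\Big(\frac1{r_j(t)^2}+\frac1{r_j(0)r_j(t)}\Big)\le C|t|^{1/7}.$$
Since $\gamma_t(s)$ is Lipschitz in $t$, integration completes the proof. ∎

**Lemma 5.** Along a convergent sequence, $\omega$ converges locally uniformly on the closed upper half-plane. Its limit $\omega_\infty$ and the measure $\mu_\infty$ determine each other.

Let $y_n\to y$ be points where $\nu$ has positive density, and put $u=\operatorname{Re}\omega_\infty(y)$. If $h$ is continuous and $h(a)/a^2$ has a finite limit as $|a|\to\infty$, then
$$\xi_h(y_n)\to h(u)+\int_{a\ne u}\frac{h(a)-h(u)}{|\omega_\infty(y)-a|^2}\,d\mu_\infty(a),$$
where the integrand is extended continuously to $\infty$. If $\theta>0$ and $h=\mathbf 1_{\{0\}}$, then $\xi_h(y_n)\to\theta/|\omega_\infty(y)|^2$.

*Proof.* Subsequential limits exist by (11) and Arzelà–Ascoli. Each satisfies $z=\omega_\infty+G_{\mu_\infty}(\omega_\infty)$ and $\operatorname{Im}\omega_\infty\ge\operatorname{Im}z$ in the open half-plane. The map $w\mapsto w+G_{\mu_\infty}(w)$ is injective on $\operatorname{Im}w>1$, so the limit is unique by analyticity. Conversely, the equation determines $G_{\mu_\infty}$ on an open set, and hence determines $\mu_\infty$.

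Next, write $\xi_h(y_n)-h(u)=\int(h(a)-h(u))|\omega(y_n)-a|^{-2}d\mu$. Insert a continuous cutoff that vanishes for $|a-u|\le\delta$ and equals $1$ for $|a-u|\ge2\delta$. The weights sum to one, so the error is at most the oscillation of $h$ on $[u-2\delta,u+2\delta]$. The modified integrands converge uniformly on $\mathbb R\cup\{\infty\}$. Let $n\to\infty$ and then $\delta\to0$, noting that the limiting weights have mass at most one.

For $h=\mathbf 1_{\{0\}}$, use $\xi_h=(1-d/n)/|\omega|^2\le1$. ∎

Positive and negative eigenvalues can compete for the last retained places. The following lemma shows that the outcome does not affect the loss to leading order.

**Lemma 6.** Along a convergent sequence, let $y:(0,n)\to\mathbb R$ satisfy $\epsilon=\|y-\gamma\|_\infty\to0$. Let $J_k'$ be any set of length $k$ on which $|y|$ is largest. Let $\phi$ be even, continuous and compactly supported, and let $h$ be an even function covered by Lemma 5. Then, uniformly in $k$,
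$$\int_{J_k'}\phi(\gamma)\xi_h(\gamma)\,ds=\int_{J_k}\phi(\gamma)\xi_h(\gamma)\,ds+o(R_k^2).$$

*Proof.* The sets $J_k'\setminus J_k$ and $J_k\setminus J_k'$ have a common length $\ell$. For $s$ in the first and $s'$ in the second,
$$|\gamma(s)|\le|\gamma(s')|\le|\gamma(s)|+2\epsilon.$$
So on their union, $|\gamma|$ lies in an interval of length $2\epsilon$. The density bound gives $\ell\le Cn\epsilon$. We may assume that this interval meets the support of $\phi$. Then also $\ell\le CR_k^2$ by (7), and the integrand is bounded by (2).

If $\mu_\infty(\mathbb R\setminus\{0\})>0$, a positive fraction of the $\lambda_i$ lie in a fixed compact subset of $(0,\infty)$. Then $R_k^2\ge cn$ for all $k$, and so $\ell=o(R_k^2)$.

Otherwise $\mu_\infty$ is supported on $\{0,\infty\}$, so the sequences $M$ and $-M$ have the same limit. Apply Lemma 5 to both. It shows that the integrand oscillates by $o(1)$ on the union of the two sets. The difference of the integrals is then $o(\ell)$. ∎

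### 7.4 Proof of Lemma 2

We recover overlaps from the response of eigenvalues to a perturbation, a familiar device in statistical mechanics.

If $h=\mathbf 1_{\{0\}}$ and $\theta=0$, both sides are $O(n-d)=o(n)$. In that case $p=0$, so $R_k^2\ge d-k\ge n/4$ for large $n$, and the claim follows.

In all other cases, Lemmas 3 and 6 let us replace $J_k$ by $\bigcup_{i\in I_k}(i-1,i)$. For $h=1$, the claim then follows from Lemma 3 and (7).

For the remaining $h$, uniform approximation and (7) allow two reductions. We may take $\phi$ smooth, and by linearity nonnegative. We may take $h$ Lipschitz with compact support, unless it is $\mathbf 1_{\{0\}}$. It suffices to treat the initial segment $\{1,\dots,l\}$ of $I_k$, since negating $M$ and $Z$ handles the final segment.

Let $H=h(M)$ and let $\Phi$ be an antiderivative of $\phi$. For fixed $|t|\le1$, let $x_i(t)$ be the ordered eigenvalues of $\tilde M+tH$. The spectral measure of this matrix at $v_i$ has mean $x_i+t\tilde\xi_h(i)$. Its second moment about $x_i$ is $t^2\|Hv_i\|^2$. Since $\Phi$ is nondecreasing, Ky Fan's maximum principle and Taylor's theorem give
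$$\sum_{i\le l}\Phi(x_i(t))\ge\sum_{i\le l}v_i^T\Phi(\tilde M+tH)v_i\ge\sum_{i\le l}\Big[\Phi(x_i)+t\phi(x_i)\tilde\xi_h(i)-Ct^2\|Hv_i\|^2\Big].$$
Because $h$ has bounded support, (1) gives $\|Hv_i\|^2\le C(1+|x_i|)^{-2}$. By (7), these terms sum to at most $CR_k^2$.

Now apply Lemma 3 to $M$ and to $M+tH$, and then apply Lemma 4:
$$\begin{aligned}\sum_{i\le l}\big[\Phi(x_i(t))-\Phi(x_i)\big]&=\int_0^l\big[\Phi(\gamma_t)-\Phi(\gamma)\big]ds+o_P(R_k^2)\\&=t\int_0^l\phi(\gamma)\xi_h(\gamma)\,ds+O(|t|^{8/7}R_k^2)+o_P(R_k^2).\end{aligned}$$
The errors are relative to $R_k^2$ because $\Phi$ is constant near $\pm\infty$. Only the $O(R_k^2)$ retained indices with bounded $x_i$ contribute to either side.

Combine the two displays for $t$ and for $-t$, and divide by $|t|$:
$$\Big|\sum_{i\le l}\phi(x_i)\tilde\xi_h(i)-\int_0^l\phi(\gamma)\xi_h(\gamma)\,ds\Big|\le C|t|^{1/7}R_k^2+o_P(R_k^2).$$
Let $n\to\infty$ and then $t\to0$. ∎

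### 7.5 Proofs of Theorems 4 and 5

By Theorem 3, it suffices to show that $\mathcal L_{\hat k}\le(1+o(1))\min_k\mathcal L_k$. By Lemma 3, we may argue deterministically along a convergent sequence with $\|x_{\lceil\cdot\rceil}-\gamma\|_\infty\to0$.

By (2), at least $3/4$ of the weight $\bar w_j(x)$ lies on $|a_j-x|\le4$. For $|x|\ge30$ this gives $2\xi_f(x)\ge\frac32(|x|-4)^p>|x|^p$. Thus $\Delta(x)<0$ for $|x|\ge30$, whatever the spectrum.

Let $k_0=\min(\#\{i:\lambda_i\ge40\},\lfloor n/2\rfloor)$. By (3) and (4), $\mathcal L_k$ is strictly decreasing for $k\le k_0$. For $k_0\le k\le n/2$, the definition of $R_k$ gives
$$k-k_0\le CR_k^2,\qquad R_{k_0}\le CR_k.$$
It is now enough to show that $\hat k$ minimizes, over $\max(1,k_0)\le k\le n/2$, a quantity of the form
$$Q_k=\mathcal L_k^2-\mathcal L_{k_0}^2+o(R_k^2).\tag{12}$$
Indeed, $R_k\le C\mathcal L_k$ then gives $(1-o(1))\mathcal L_{\hat k}^2\le(1+o(1))\min_k\mathcal L_k^2$.

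*Proof of Theorem 4.* Here $\mu_\infty=\delta_0$, $\theta=1$ and $x=\omega_\infty+1/\omega_\infty$. By Lemma 5, $\Delta$ converges uniformly on bounded sets of points of positive density. The limit is the continuous even function
$$\Delta_\infty(x)=\begin{cases}|x|^{2p},&|x|\le2,\\ |x|^pu^p\big[(1+u^{-2})^p-2(1-u^{-2})\big],&|x|=u+1/u,\ u>1.\end{cases}$$
This function is nonnegative for $|x|\le t_\alpha$ and negative beyond. Hence $Q_k=\sum_{k_0<i\le k}\Delta_\infty(\tilde\lambda_i)$ is minimized by $\hat k$. By (4), it satisfies (12). ∎

*Proof of Theorem 5.* The true spectrum is a candidate in the fit, so $\|\hat\gamma-\gamma\|_\infty\to0$. In particular, $\hat{\mathcal L}_k$ is also strictly decreasing for $k\le k_0$. So $\hat k$ minimizes $Q_k=\hat{\mathcal L}_k^2-\hat{\mathcal L}_{k_0}^2$ over the required range.

Pass to a subsequence along which the fitted spectra are also convergent. Since $\hat G-G\to0$ in the upper half-plane, the two sequences have the same $\omega_\infty$. By Lemma 5, they have the same $\mu_\infty$. As $f$ is continuous for $p>0$, the same lemma gives $\hat\Delta(\hat\gamma)-\Delta(\gamma)\to0$ uniformly on $\{|\gamma|\le43\}$.

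For large $n$, this set contains both $J_k\setminus J_{k_0}$ and its fitted counterpart $\hat J_k\setminus\hat J_{k_0}$. Therefore
$$Q_k=\int_{\hat J_k\setminus\hat J_{k_0}}\Delta(\gamma)\,ds+o(k-k_0).$$
Multiply $\Delta$ by $\chi(\cdot/43)$, and apply Lemma 6 with $y=\hat\gamma$ at both $k$ and $k_0$. This replaces the domain by $J_k\setminus J_{k_0}$ at a cost of $o(R_k^2)$. By (4), we obtain (12). ∎
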